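# Label-Free Feature Learning in Jacobian Regularized Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a deep neural network learns under the per-layer Jacobian regularizer of Sokolić, Giryes, Sapiro and Rodrigues, a scheme in which every layer descends a different cost. We consider bias-free ReLU networks of any depth with the cross-entropy loss. If the last hidden layer is stationary and satisfies a rank condition, the labels cancel from the update of every lower layer, for every positive regularization factor. What remains is a multilayer form of Oja's unsupervised rule. Conversely, every rest point of this rule that separates the training samples extends to a stationary network, for true and shuffled labels alike. When the last hidden layer is wide, has large initial weights and is trained fast, the cancellation persists along the training trajectory. The full Jacobian regularizer has an analogous property at its global minimizers. As a consequence, wide layers become exact tied-weight auto-encoders and a narrow linear layer learns principal components. The generalization error can then be arbitrarily close to 1/2 on a linearly separable problem.

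## I. Introduction

The Jacobian matrix (JM) of a deep neural network (DNN) measures the sensitivity of its output to its input, and penalties on input derivatives go back to double backpropagation [2]. Sokolić et al. [1] bounded the classification margin and the generalization error (GE) of a DNN through its JM, and proposed to penalize the Frobenius norm of the JM at the training samples. To reduce the cost, they also introduced a *per-layer* regularizer, in which each layer penalizes only the JM of the network output with respect to its own input. They used this version in their largest experiments.

Later work has mostly concerned the full penalty. Randomized estimators are given in [3], [4], and its derivatives are analyzed in [5]. Difficulties of derivative penalties with ReLUs are reported in [6], [7]. The work in [8] bounds the GE using JMs between layers, and [9] studies training with derivative targets for two-layer networks near their initialization.

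These works do not describe the features that the per-layer scheme produces. Its layers descend different functions, so there is in general no common objective whose minimizers could be studied. We nevertheless find an exact description. Call the last hidden layer and the output layer the *head*, and the remaining layers the *backbone*. A sufficiently rich head absorbs the labels completely, and the backbone is trained as if there were none.

### A. Contributions

- We show that the backbone update equals a label-free Hebbian update, up to an error controlled by the update of the last hidden layer (Theorem 1). For a wide and fast head with large initial weights, the error accumulated during training is arbitrarily small (Theorem 2).
- We characterize the stationary points with a full-rank head. Their backbones are rest points of the Hebbian rule (Theorem 3). Every separating rest point occurs, for every labeling with at least three samples per class (Theorem 4).
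- We show that the objective with the full regularizer, minimized over a wide head, does not depend on the labels either (Theorem 5).
- We deduce that a narrow linear first layer learns principal components, even when they carry no information about the class (Theorem 6 and Corollary 1).

The closest result known to us is [10], which shows that weight decay makes the learning signal positively aligned with a Hebbian update near stationarity. We obtain an identity, from which the labels disappear. For one layer, the resulting rule is a weighted version of Oja's subspace rule [11] or of nonnegative PCA [12]. Related multilayer rules were designed for unsupervised learning in [13].

The work in [14] trains a ridge-penalized output layer faster than the hidden layer and finds that the features align with the target. With the Jacobian penalty, a separation of time scales has the opposite outcome.

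Our rank condition is of the type used in [15] for unregularized losses, and matching prescribed derivatives with ReLU networks appears in [16]. The role of input-aligned JMs in homogeneous networks is noted in [17]. The proof of Theorem 2 uses the large symmetric initialization of [18], the fixed gates of [19] and the moving comparators of [20].

### B. Paper organization

Section II defines the networks and the regularizers. Section III studies the backbone update, and Section IV treats stationary points and the GE. Section V discusses extensions and limitations, and Section VI concludes. Proofs are collected in the Appendix.

### C. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_2$ for the spectral norm. The standard basis vectors are $e_j$, and $t_+=\max(t,0)$ entrywise. The subspace of zero-sum vectors in $\mathbb R^K$ is $\mathcal Z$, and $u_y=e_y-\mathbf 1/K\in\mathcal Z$.

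## II. Problem Statement

### A. Deep Neural Network Classifier

The training set consists of $m\ge2$ samples $x_i\in\mathbb R^N$ with labels $y_i\in\{1,\dots,K\}$, $K\ge2$. The DNN has $L\ge3$ layers and no biases:
$$z^0=x,\qquad \hat z^l=W_lz^{l-1},\qquad z^l=D_l\hat z^l\quad(l<L),\qquad f(x)=\hat z^L .$$
Layer $l$ has $M_l$ units. In a ReLU layer, $D_l$ is diagonal with entries $1[(\hat z^l)_j>0]$. In a linear layer, $D_l=I$. Layer $L-1$ is always a ReLU layer. A subscript $i$ denotes evaluation at $x_i$.

The classifier selects the largest entry of $f(x)$. Its GE is the absolute difference between its expected and empirical 0-1 losses. Training uses
$$\mathcal L=\frac1m\sum_i\ell(f(x_i),y_i),\qquad \ell(f,y)=-\log(\zeta(f))_y ,$$
where $\zeta$ is the softmax function. The gradient of the $i$-th loss with respect to the output is $d_i=\zeta(f(x_i))-e_{y_i}\in\mathcal Z$.

### B. Jacobian Regularizers

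Define
$$G_l=\frac{\partial f}{\partial\hat z^l},\qquad J_l=\frac{\partial f}{\partial z^{l-1}}=G_lW_l,\qquad R^l=\frac1m\sum_i\|J_l(x_i)\|^2 .$$
Thus $G_L=I$, $G_l=J_{l+1}D_l$, and $f=J_lz^{l-1}$ for every $l$.

Fix $\lambda>0$. The *full* regularizer of [1] leads to the objective $\mathcal L+\frac\lambda2R^1$. With the *per-layer* regularizer, layer $l$ descends $\mathcal L+\frac\lambda2R^l$:
$$W_l\leftarrow W_l+\eta_lV_l,\qquad V_l=-\frac1m\sum_iG_l(x_i)^T\big(d_i(z_i^{l-1})^T+\lambda J_l(x_i)\big).\tag{1}$$
In [1] one output is drawn at random for each sample. Update (1) is the mean over this draw, with a factor $1/K$ absorbed into $\lambda$. A *stationary point* has $V_l=0$ for all $l$.

We take the columns of $W_L$ in $\mathcal Z$. Update (1) preserves this property, and every stationary point has it. Projecting the columns onto $\mathcal Z$ leaves the loss unchanged and cannot increase any $R^l$.

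### C. Backbone and Head

The backbone consists of layers $1,\dots,b$, where $b=L-2$. Its features are $h_i=z_i^b$. For the head we write
$$B_i=G_{L-1}(x_i)=W_LD_{L-1}(x_i),\qquad H_i=J_{L-1}(x_i),$$
so that $f(x_i)=H_ih_i$.

**Definition 1 (Regular head).** Let $\mu$ be the largest number such that
$$\Big\|\frac1m\sum_iB_i^Tv_i\Big\|^2\ge\frac\mu m\sum_i\|v_i\|^2\qquad\text{for all }v_1,\dots,v_m\in\mathcal Z .$$
The head, or the network, is *regular* if $\mu>0$.

For two classes, this means that the activation patterns of the $m$ samples in layer $L-1$ are linearly independent, counting only units with nonzero outgoing weights.

**Definition 2 (Separating backbone).** A backbone is *separating* if $h_i$ and $h_j$ are linearly independent whenever $i\ne j$.

## III. The Backbone Update of a Jacobian Regularized Network

The cost of layer $L-1$ is $\frac1m\sum_i\varphi_i(H_i)$, where
$$\varphi_i(H)=\ell(Hh_i,y_i)+\tfrac\lambda2\|H\|^2 .$$
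We first minimize each term separately. For $s\ge0$, let $\beta(s)$ be the unique positive solution of $\lambda\beta\,(e^{s\beta}+K-1)=K$, and put
$$\omega(s)=\lambda(1-1/K)\,\beta(s)^2>0 .$$

**Lemma 1.** *Let $\|h\|^2=s$. The function $H\mapsto\ell(Hh,y)+\frac\lambda2\|H\|^2$ has the unique minimizer $\beta(s)u_yh^T$, at which $\zeta(Hh)-e_y=-\lambda\beta(s)u_y$. The minimum $\psi(s)$ does not depend on $y$. It is analytic, $\psi'=-\omega/2$, and $\psi'$ and $\psi''$ are bounded.*

*Proof:* See Appendix A.

Denote the minimizer of $\varphi_i$ by $H_i^\star$, and let
$$\delta^2=\frac1m\sum_i\|H_i-H_i^\star\|^2 .$$
At $H_i^\star$, both the loss gradient and the range of the JM point along $u_{y_i}$. The backbone receives only inner products of these directions, and $\|u_y\|$ is the same for all classes. This is why the labels cancel.

**Definition 3 (Oja update).** Pass the feature down through the backbone by $r_i^b=h_i$ and $r_i^l=D_l(x_i)W_{l+1}^Tr_i^{l+1}$. The *Oja update* is
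$$\Omega_l=\frac1m\sum_i\omega(\|h_i\|^2)\;r_i^l\,\big(z_i^{l-1}-W_l^Tr_i^l\big)^T,\qquad l\le b.\tag{2}$$
A backbone is a *rest point* if $\Omega_l=0$ for all $l\le b$.

Neither the labels nor the head appear in (2). For $b=1$, each term is a multiple of $h(x-W^Th)^T$. This is the rule of [11] for a linear layer and that of [12] for a ReLU layer.

**Theorem 1.** *For all weights, all labels and all $l\le b$,*
$$\|V_l-\Omega_l\|\le C(\delta+\delta^2),\qquad \lambda\sqrt\mu\;\delta\le\|V_{L-1}\| .\tag{3}$$
*The constant $C$ depends only on $\lambda$, $L$ and upper bounds for $\|x_i\|$ and $\|W_1\|_2,\dots,\|W_b\|_2$. In particular, if the head is regular and $V_{L-1}=0$, then $V_l=\Omega_l$ in every layer of the backbone.*

*Proof:* See Appendix B.

Next, we show that a fast head keeps $\delta$ small on average while the backbone moves.

Take an orthonormal basis $o_1,\dots,o_{K-1}$ of $\mathcal Z$, vectors $g_1,\dots,g_n\in\mathbb R^{M_b}$ and a scale $\kappa>0$. The *paired head* has two units for each pair $(j,c)$. Both have incoming weights $\kappa g_j$, and their outgoing weights are $\pm o_c/\sqrt{2n}$. Its output is zero.

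We start from a paired head with independent standard Gaussian $g_j$, keep $W_L$ fixed, and update all other layers simultaneously by (1). The step size is $\eta_h$ in layer $L-1$ and $\eta$ in the backbone.

**Theorem 2.** *Let $\mathcal K$ be a compact set of separating backbones and let $T,\epsilon>0$. Fix $0<\eta_h\le1/(2\nu)$, where $\nu=\lambda+\max_{\mathcal K}\max_i\|h_i\|^2$. There are $n_0$ and $\eta_0>0$ with the following property.*

*Take $n\ge n_0$, $0<\eta\le\eta_0$ and any initial backbone in $\mathcal K$. For all sufficiently large $\kappa$, with probability at least $1-\epsilon$ and for all labelings at once,*
$$\eta\sum_{t<\tau}\ \sum_{l\le b}\|V_l(t)-\Omega_l(t)\|\le\epsilon .\tag{4}$$
*Here $\tau$ is the smaller of $\lceil T/\eta\rceil$ and the first step at which the backbone is outside $\mathcal K$.*

*Proof:* See Appendix C.

The backbone may travel a distance of order one, and activation patterns may change in every ReLU layer. All of this motion, except for a total of $\epsilon$, comes from the unsupervised rule (2).

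## IV. Stationary Points and Generalization Error

### A. The Per-Layer Regularizer

All layers, including the last, are now trainable. Step sizes and initialization play no role.

**Theorem 3.** *At a stationary point of (1) the following hold.*

1. *$R^1=R^2=\dots=R^L=\|W_L\|^2$.*
2. *If the head is regular, the backbone is a rest point and every training sample is classified correctly.*
3. *Suppose, in addition, that $0\le q\le b$ and that $z_1^l,\dots,z_m^l$ are linearly independent for each $l$ with $q<l\le b$. Then, for these $l$ and all $i$,*
$$W_l^Tz_i^l=z_i^{l-1},\qquad\|z_i^l\|=\|z_i^{l-1}\| .\tag{5}$$
*The first $q$ layers, viewed as a backbone of their own, form a rest point. If $q=0$, the network is a global minimizer of $\mathcal L+\frac\lambda2R^1$.*

*Proof:* See Appendix D.

Statement 1 needs no rank condition. The homogeneity argument that balances weight norms under ordinary training [21] here equalizes the mean squared JM norms, so these neither vanish nor explode across layers.

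By statement 3, wide layers are exact norm-preserving auto-encoders with tied weights on the training set. When all backbone layers have independent features, the per-layer scheme solves the problem it was meant to approximate.

The next theorem is the converse. It shows that the labels place no further restriction on the lower layers.

**Theorem 4.** *Let $(W_1,\dots,W_q)$ be a separating rest point. Take any labeling with at least three samples in each class. Then one can append two ReLU layers, of widths at most $2(m+M_q)$ and $2Km^2$, and an output layer, so that the result is a regular stationary point with linearly independent $z_1^{q+1},\dots,z_m^{q+1}$.*

*Proof:* See Appendix E.

Thus, among these stationary points, exactly the same separating backbones $(W_1,\dots,W_q)$ occur before and after the labels are shuffled.

### B. The Full Regularizer

**Theorem 5.** *Fix a backbone, and let $P_i$ be the orthogonal projector onto the row space of $\partial z^b/\partial x$ at $x_i$. For every head and every labeling,*
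$$\mathcal L+\frac\lambda2R^1\ \ge\ \frac1m\sum_i\psi(\|P_ix_i\|^2).\tag{6}$$
*If the backbone is separating and $M_{L-1}\ge2m(K-1)$, some head attains equality.*

*Proof:* See Appendix F.

Since $\psi$ is decreasing, the full regularizer ranks separating backbones only by how much of each input they retain.

### C. Generalization Error

Let the $x_i$ be independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_N^2)$ and $\sigma_1>\dots>\sigma_N>0$. Let the first layer be linear with $k$ units, $3\le k<N$. Denote by $P$ the projector onto the row space of $W_1$, and by $P_{\rm top}$ the projector onto the first $k$ coordinates.

**Theorem 6.** *Fix $\lambda,\epsilon>0$. Almost surely, for all sufficiently large $m$ and every labeling, the following hold.*

1. *Consider any regular stationary point whose features are linearly independent in layers $2,\dots,L-2$ (no condition if $L=3$). Then $P$ is within $\epsilon$ of a projector onto at most $k$ coordinates. Such points exist for $L=4$ if each class has at least three samples.*
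2. *If $L=3$ and $M_2\ge2m(K-1)$, then $\mathcal L+\frac\lambda2R^1$ has global minimizers. Each has zero training error and satisfies $\|P-P_{\rm top}\|\le\epsilon$.*
3. *Let $L=3$. For almost every initial $W_1$ with orthonormal rows, train as in Theorem 2 for $\lceil T/\eta\rceil$ steps. If $T$, then $n$ and $1/\eta$, and then $\kappa$ are taken large enough, $\|P-P_{\rm top}\|\le\epsilon$ with probability at least $1-\epsilon$.*

*Proof:* See Appendix G.

**Corollary 1.** *Let $K=2$ and $\epsilon>0$. Almost surely, for all sufficiently large $m$, the following hold.*

1. *If the class is the sign of $(x)_N$, the minimizers in statement 2 of Theorem 6 have $\mathrm{GE}\ge\frac12-\epsilon$. Training as in statement 3 gives expected 0-1 loss at least $\frac12-\epsilon$, with probability at least $1-\epsilon$.*
2. *If the class is the sign of $\sum_j(x)_j/\sigma_j$, all stationary points in statement 1 have $\mathrm{GE}\ge\frac1\pi\arccos\sqrt{k/N}-\epsilon$.*

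*Proof:* Write the class as the sign of a linear form $\xi$ of unit variance. The network is a function of $Px$. By joint Gaussianity, the best such classifier has error $\frac1\pi\arccos\rho$, where $\rho^2=\operatorname{Var}\mathbb E[\xi\mid Px]$. This is continuous in $P$. In the first case $\rho=0$ at $P_{\rm top}$. In the second, $\rho^2\le k/N$ at every projector onto at most $k$ coordinates. Apply Theorem 6 with a sufficiently small tolerance, and Theorem 3 for the training error. ∎

Both problems are solved exactly by a single first-layer unit. Statement 3 allows initial layers arbitrarily close to one that contains this unit, so training can erase a useful feature that was already present.

**Remark 1.** At the minimizers in Corollary 1, $J_1(x_i)$ is a positive multiple of $u_{y_i}(Px_i)^T$. The linearized decision boundary is therefore at distance $\|Px_i\|$ from $x_i$, which does not shrink as $m$ grows. The GE bounds of [1] are not contradicted, because they use the supremum of the JM over a neighbourhood of each sample. The example shows that its value at the sample cannot replace that supremum.

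## V. Discussion

### A. Other Backbones and the Softmax Output

The cancellation in Theorem 1 uses only the chain rule in the backbone. For backbone layers with biases or other non-linearities, the identity $V_l=\Omega_l$ still holds for update (1), with $r^l$ defined as the gradient of $\frac12\|z^b\|^2$ with respect to $\hat z^l$.

If the gradient formula of [1] is applied to the softmax outputs, $\lambda J_l$ in (1) becomes $\lambda S_i^2J_l$. Here $S_i$ is the JM of the softmax, which is invertible on $\mathcal Z$. A regular head with $V_{L-1}=0$ then has $H_i=\alpha_ih_i^T$, where $d_i=-\lambda S_i^2\alpha_i$. Substitution again gives (2), with sample weights $\lambda\|S_i\alpha_i\|^2$. We do not claim that these weights are uniquely determined.

### B. Limitations

The head must be wide relative to the training set, and its width grows with $m$ in Theorem 6. Layer $L-1$ must also be free of biases. With an unpenalized trainable bias there, stationarity and regularity would force $d_i=0$, which is impossible for the cross-entropy loss.

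For stationary points that are not regular, we prove only statement 1 of Theorem 3. Theorem 2 needs a fixed output layer, separated step sizes and a large initial scale, for which we give no bound. We do not prove that training with equal step sizes from a standard initialization reaches a regular stationary point. The experiments in [1] lie outside our assumptions.

## VI. Conclusion

The per-layer Jacobian regularizer has an exact description when the head is regular. The head fits the labels, and the backbone follows a multilayer Oja rule. This makes wide layers norm-preserving on the training set, and it makes a narrow linear layer select directions by their variance instead of their relevance to the task. The global minimizers of the full regularizer show the same preference. How much label information reaches the backbone through a narrow head remains open.

## Appendix

We use the following fact several times.

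**Lemma 2.** *Let $h_1,\dots,h_m$ be pairwise linearly independent. The functions $g\mapsto1[g^Th_i>0]$ are linearly independent on the complement of any null set. So are the functions $g\mapsto|g^Th_i|$.*

*Proof:* Choose a point of the hyperplane $h_i^\perp$ that lies on no other $h_j^\perp$. Near it, only the $i$-th indicator is non-constant and only the $i$-th absolute value is non-linear. Hence the $i$-th coefficient of any vanishing combination is zero. ∎

In particular, for either family there are $m$ points, outside any given null set, at which the matrix of values is invertible.

### A. Proof of Lemma 1

The function is $\lambda$-strongly convex, with gradient $(\zeta(Hh)-e_y)h^T+\lambda H$. For $H=\beta u_yh^T$ we have $Hh=s\beta u_y$ and
$$\zeta(s\beta u_y)-e_y=-\frac{K}{e^{s\beta}+K-1}\,u_y=-\lambda\beta u_y .$$
Hence the gradient vanishes. The minimum is
$$\psi(s)=\log\big(1+(K-1)e^{-s\beta}\big)+s\,\omega(s)/2 .$$

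The implicit function theorem shows that $\beta$ is analytic with $|\beta'|\le\beta^2$, and its defining equation gives $\beta\le1/\lambda$. For $s>0$,
$$\psi(s)=\min_f\Big\{\ell(f,y)+\frac{\lambda\|f\|^2}{2s}\Big\},$$
with minimizer $f=s\beta u_y$. Differentiating gives $\psi'=-\lambda\|f\|^2/(2s^2)=-\omega/2$. The bounds on $\psi'$ and $\psi''$ follow from those on $\beta$ and $\beta'$. ∎

### B. Proof of Theorem 1

By (1), $V_{L-1}=-\frac1m\sum_iB_i^T\nabla\varphi_i(H_i)$. The columns of $\nabla\varphi_i(H_i)$ lie in $\mathcal Z$. Applying Definition 1 to each column and then strong convexity,
$$\|V_{L-1}\|^2\ge\frac\mu m\sum_i\|\nabla\varphi_i(H_i)\|^2\ge\mu\lambda^2\delta^2 .$$

Fix $l\le b$ and let $A_i=\partial z^b/\partial\hat z^l$ at $x_i$. Then $G_l(x_i)=H_iA_i$. Since $D_bh_i=h_i$, also $r_i^l=A_i^Th_i$. Therefore
$$V_l=-\frac1m\sum_iA_i^T\Big(H_i^Td_i\,(z_i^{l-1})^T+\lambda H_i^TH_iA_iW_l\Big).\tag{7}$$
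Put $d_i^\star=\zeta(H_i^\star h_i)-e_{y_i}$ and $\omega_i=\omega(\|h_i\|^2)$. Lemma 1 gives
$$H_i^{\star T}d_i^\star=-\omega_ih_i,\qquad\lambda H_i^{\star T}H_i^\star=\omega_ih_ih_i^T .$$
With these values, (7) equals $\Omega_l$.

For general $H_i$, let $\delta_i=\|H_i-H_i^\star\|$. The softmax is 1-Lipschitz and $\|d_i\|\le\sqrt2$, so
$$\|H_i^Td_i-H_i^{\star T}d_i^\star\|\le\big(\sqrt2+\|H_i^\star\|\|h_i\|\big)\delta_i,$$
$$\|H_i^TH_i-H_i^{\star T}H_i^\star\|\le2\|H_i^\star\|\delta_i+\delta_i^2 .$$
Insert these bounds in (7), and use $\|H_i^\star\|\le\|h_i\|/\lambda$ and $\frac1m\sum_i\delta_i\le\delta$. ∎

### C. Proof of Theorem 2

Assume $\epsilon,\eta\le1$. Constants $c$ may depend on the inputs, the backbone architecture, $\mathcal K$, $K$, $\lambda$, $T$ and $\eta_h$, but on nothing else.

*1) An auxiliary run.* Let $B(h)$ be $W_L$ with the columns belonging to $g_j$ multiplied by $1[g_j^Th>0]$. The pairing gives $B(h)W_{L-1}(0)=0$. Write $U_t=W_{L-1}(t)-W_{L-1}(0)$.

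In the auxiliary run we use (1) with $B_i=B(h_i)$, $H_i=B(h_i)U_t$ and $f(x_i)=H_ih_i$. This run does not depend on $\kappa$. The first bound in (3) applies to it, since its proof allows arbitrary $H_i$.

With $\Pi$ the projector onto $\mathcal Z$,
$$B(h)B(h')^T=\chi_n(h,h')\,\Pi,\qquad\chi_n(h,h')=\frac1n\sum_j1[g_j^Th>0]\,1[g_j^Th'>0].$$
In particular, $\|B(h)\|_2\le1$. Intersections of two half-spaces form a VC class. Hence, almost surely, $\chi_n$ converges uniformly over nonzero $h,h'$ to
$$\chi(h,h')=\frac{\pi-\angle(h,h')}{2\pi}.$$
The matrix $[\chi(h_i,h_j)]$ is positive definite by Lemma 2, and uniformly so on $\mathcal K$.

*2) Comparators.* Let $\varphi_{i,t}$ be the function $\varphi_i$ at step $t<\tau$, and define
$$\Delta_t(U)=\frac1m\sum_i\Big(\varphi_{i,t}\big(B(h_i(t))U\big)-\min\varphi_{i,t}\Big).$$
This function is nonnegative, convex and $\nu$-smooth. Moreover,
$$U_{t+1}=U_t-\eta_h\nabla\Delta_t(U_t),\qquad \delta_t^2\le\frac2\lambda\Delta_t(U_t).$$

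When $\sup|\chi_n-\chi|$ is small, the uniform positive definiteness gives, for each step $s<\tau$, a matrix $C_s$ with $\|C_s\|\le c$ and $B(h_i(s))C_s=H_i^\star(s)$ for all $i$. We also have
$$\|B(h)-B(h')\|_2^2\le\angle(h,h')/\pi+4\sup|\chi_n-\chi| .$$
The matrices $H_i^\star$ and the directions of the $h_i$ are uniformly continuous on $\mathcal K$. Consequently, for each $\epsilon'>0$ there are $\rho>0$ and $n_0$ with the following property. For $n\ge n_0$, with probability at least $1-\epsilon/2$, we have $\Delta_t(C_s)\le\epsilon'$ whenever the backbones at steps $s$ and $t$ are within distance $\rho$. This holds for all labelings.

*3) Tracking.* Smoothness and nonnegativity give $\|\nabla\Delta_t\|^2\le2\nu\Delta_t$. Together with convexity and $2\nu\eta_h\le1$, this yields, for every matrix $X$,
$$\|U_{t+1}-X\|^2\le\|U_t-X\|^2-\eta_h\Delta_t(U_t)+2\eta_h\Delta_t(X).\tag{8}$$
Since $\Delta_t(0)\le\log K$, the choice $X=0$ shows that $\|U_t\|\le c\,\eta^{-1/2}$ for $t\le\tau$.

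Suppose (4) fails. Let $t_1\le\tau$ be the first index at which the sum over $t<t_1$ exceeds $\epsilon$. The Oja update is bounded on $\mathcal K$, so the backbone iterates $0,\dots,t_1-1$ form a path of length at most $c$.

Split these steps into blocks, opening a new block when the backbone is farther than $\rho$ from the start of the current one. There are at most $1+c/\rho$ blocks. On a block $[s,s')$, summing (8) with $X=C_s$ gives
$$\eta_h\sum_{t=s}^{s'-1}\Delta_t(U_t)\le\|U_s\|^2-\|U_{s'}\|^2+2\langle U_{s'}-U_s,C_s\rangle+2\eta_h\epsilon'(s'-s).$$
The squared norms telescope, $U_0=0$, and each inner product is at most $c\,\eta^{-1/2}$. Therefore
$$S:=\eta\sum_{t<t_1}\delta_t^2\le c\,\epsilon'+c\,(1+1/\rho)\sqrt\eta .$$
By (3) and the Cauchy–Schwarz inequality, the sum in (4) up to $t_1$ is at most $c(\sqrt S+S)$. Choosing first $\epsilon'$ and then $\eta_0$ small makes this less than $\epsilon$, a contradiction.

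*4) Return to the ReLU head.* Fix $n$, $\eta$ and the initial backbone. The auxiliary run depends on the $g_j$ only through finitely many indicator values. Its features, over all labelings and all $t<\tau$, therefore lie in a finite deterministic set of nonzero vectors. Almost surely no $g_j$ is orthogonal to one of them.

For sufficiently large $\kappa$, with probability at least $1-\epsilon/2$, we thus have
$$\kappa\,|g_j^Th_i(t)|>\|U_t\|\,\|h_i(t)\|$$
for all $i$, $j$, $t<\tau$ and all labelings. By induction on $t$, the ReLU units have the same activation patterns as in the auxiliary run, and the two runs coincide. ∎

### D. Proof of Theorem 3

Since $G_lW_lz^{l-1}=f$, equation (1) gives
$$\langle W_l,V_l\rangle=-\frac1m\sum_id_i^Tf(x_i)-\lambda R^l .$$
The left side vanishes, and the first term on the right does not depend on $l$. Together with $J_L=W_L$, this proves statement 1.

For a regular head, Theorem 1 gives $H_i=H_i^\star$ and $\Omega_l=V_l=0$. Regularity also implies $B_i\ne0$, so $h_i\ne0$. Hence $f(x_i)$ is a positive multiple of $u_{y_i}$, which proves statement 2.

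For statement 3 we descend from $l=b$, where $r_i^l=z_i^l$. Given this equality, $\Omega_l=0$ reads
$$\sum_i\omega_i\,z_i^l\,(z_i^{l-1}-W_l^Tz_i^l)^T=0 .$$
Linear independence and $\omega_i>0$ give $W_l^Tz_i^l=z_i^{l-1}$. It follows that
$$\|z_i^{l-1}\|^2=(z_i^l)^TW_lz_i^{l-1}=\|z_i^l\|^2,$$
and, if $l>1$, that $r_i^{l-1}=D_{l-1}z_i^{l-1}=z_i^{l-1}$. This proves (5).

If $q\ge1$, we obtain $r_i^q=z_i^q$ and $\|h_i\|=\|z_i^q\|$. Thus $\Omega_1,\dots,\Omega_q$ are the Oja updates of the shorter backbone.

If $q=0$, then $J_1(x_i)=\beta(\|x_i\|^2)u_{y_i}x_i^T$. By Lemma 1 this matrix minimizes $\ell(Jx_i,y_i)+\frac\lambda2\|J\|^2$, which is the $i$-th term of the full objective. ∎

### E. Proof of Theorem 4

*1) The first new layer.* By Lemma 2, choose a matrix $Q_0$ with $m$ rows such that the vectors $|Q_0z_i^q|$ are linearly independent. Scale it so that $\|Q_0\|_2<1$, and append $M_q$ rows to obtain $Q$ with $Q^TQ=I$. Generic choices avoid zero pre-activations.

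Let $W_{q+1}$ stack $Q$ and $-Q$, as in [22]. The new features $h_i=z_i^{q+1}$ are linearly independent, and
$$W_{q+1}^Th_i=Q^TQz_i^q=z_i^q,\qquad\|h_i\|=\|z_i^q\| .$$
Hence $\Omega_{q+1}=0$ and the lower Oja updates are unchanged. The extended backbone is a rest point.

*2) Equations for the head.* Put $\alpha_i=\beta(\|h_i\|^2)u_{y_i}$. It suffices to construct a regular head with $H_i=\alpha_ih_i^T$ and $V_L=0$. Indeed, $V_{L-1}=0$ then holds, and Theorem 1 handles the backbone.

Take incoming weights $w$ in the span of the $h_i$, and describe a unit by $t=(w^Th_j)_{j\le m}$. Every $t\in\mathbb R^m$ occurs, and we use only those without zero entries. Since $d_i=-\lambda\alpha_i$, the condition $V_L=0$ says that the outgoing weights of the unit are
$$a(t)=\frac1m\sum_j\alpha_j(t_j)_+ .$$
Define two arrays in $\mathcal Z^{m\times m}$:
$$\Phi(t)_{ij}=1[t_i>0]\,t_j\,a(t),\qquad Y_{ij}=(h_i^Th_j)\,\alpha_i .$$
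The equations $H_i=\alpha_ih_i^T$ hold exactly when the arrays $\Phi(t)$ of the units sum to $Y$. The map $\Phi$ is positively homogeneous of degree two, so such finite sums form a convex cone $\mathcal C$.

*3) The array $Y$ lies in the relative interior of $\mathcal C$.* Otherwise, proper separation [23, Theorems 11.3 and 11.7] gives $\Lambda\in\mathcal Z^{m\times m}$ such that
$$\langle\Lambda,\Phi(t)\rangle\ge0\ \text{ for all }t,\qquad\langle\Lambda,Y\rangle\le0,$$
and $\Lambda$ does not vanish on all of $\mathcal C\cup\{Y\}$.

On the open orthant whose positive coordinates form the set $S$, the function $\langle\Lambda,\Phi(t)\rangle$ equals the quadratic form
$$p_S(t)=(E_St)^TF_St,\qquad E_St=\frac1m\sum_{j\in S}\alpha_jt_j,\qquad F_St=\sum_{i\in S}\sum_j\Lambda_{ij}t_j .$$
Suppose $S$ meets every class. Then $E_S$ maps onto $\mathcal Z$. Since $\sum_yu_y=0$, the orthant contains a point $t^0$ with $E_St^0=0$. This point is a local minimum of $p_S$ with value zero, so $p_S(t^0+v)=p_S(v)$ for all $v$. Hence $p_S$ is positive semidefinite on $\mathbb R^m$.

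For $j\notin S$ we have $E_Se_j=0$, so $e_j$ minimizes $p_S$. The gradient there, $E_S^TF_Se_j$, must vanish. As $E_S^T$ is injective on $\mathcal Z$,
$$\sum_{i\in S}\Lambda_{ij}=0 .$$
Apply this to the complements of $\{j\}$ and of $\{i,j\}$, both of which meet every class. Subtracting gives $\Lambda_{ij}=0$ for $i\ne j$.

Let $p$ be the form for $S=\{1,\dots,m\}$. We now have
$$\langle\Lambda,\Phi(t)\rangle=p(t_+),\qquad\langle\Lambda,Y\rangle=m\sum_i\|h_i\|^2\,p(e_i).$$
The second quantity is nonpositive and $p$ is positive semidefinite. Thus every $p(e_i)=0$, and so $p=0$. Then $\Lambda$ vanishes on $\mathcal C\cup\{Y\}$, a contradiction.

*4) Regularity.* For $S=\{1,\dots,m\}$ and for the complement of each singleton, choose $K-1$ points $t$ in the corresponding orthant whose vectors $a(t)$ span $\mathcal Z$. Consider any head that contains positive multiples of these units. The equation $\sum_iB_i^Tv_i=0$ forces $\sum_{i\in S}v_i=0$ for all these $S$, so all $v_i=0$. Such a head is regular.

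By step 3, subtracting a small positive multiple of the sum of their arrays from $Y$ leaves an element of $\mathcal C$. Carathéodory's theorem represents it with at most $m^2(K-1)$ further units. The total is at most $2Km^2$. ∎

### F. Proof of Theorem 5

Let $A_i=\partial z^b/\partial x$ at $x_i$. Then $J=J_1(x_i)=H_iA_i$ satisfies $J=JP_i$. The $i$-th term of the objective is therefore $\ell(JP_ix_i,y_i)+\frac\lambda2\|J\|^2$. Lemma 1 gives (6), with equality exactly when
$$J_1(x_i)=\beta(\|P_ix_i\|^2)\,u_{y_i}(P_ix_i)^T\quad\text{for all }i.\tag{9}$$
This is achieved by $H_i=\beta(\|P_ix_i\|^2)u_{y_i}x_i^TA_i^+$, where $A_i^+$ is the pseudoinverse.

To realize these matrices, use Lemma 2 to choose $g_1,\dots,g_m$ such that all $g_j^Th_i\ne0$ and the matrix $(1[g_j^Th_i>0])$ is invertible. Form the paired head with $n=m$. The matrix $[\chi_n(h_i,h_j)]$ of Appendix C is then invertible, so the equations $B(h_i)U=H_i$ have a solution $U$.

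Add $U$ to the incoming weights. For large $\kappa$ the activation patterns at the $h_i$ do not change, so the head has the required JMs. ∎

### G. Proof of Theorem 6

We may assume that the $x_i$ span $\mathbb R^N$ and are pairwise linearly independent. Write $W=W_1$ and
$$\hat\Sigma_W=\frac1m\sum_i\omega(\|Wx_i\|^2)\,x_ix_i^T\succ0,\qquad\Psi(P)=\frac1m\sum_i\psi(\|Px_i\|^2).$$
For the one-layer backbone, $\Omega_1=W\hat\Sigma_W(I-W^TW)$.

*1) Rest points.* If $\Omega_1=0$, then $W\hat\Sigma_WW^T(I-WW^T)=0$. The first factor $W\hat\Sigma_WW^T$ is invertible on the range of $W$, so $WW^T$ is the identity there. Thus $W^TW=P$ and
$$(I-P)\,\hat\Sigma_P\,P=0 .\tag{10}$$
Since $\psi'=-\omega/2$, this is the equation for critical points of $\Psi$ among projectors of the same rank. On the manifold of matrices with orthonormal rows, $\Omega_1$ is the negative Riemannian gradient of $\Psi(W^TW)$.

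*2) Large samples.* The functions $\psi'$ and $\psi''$ are bounded, and the set of projectors is compact. By the uniform law of large numbers, $\Psi$ converges almost surely in $C^2$ to $\Psi_\infty(P)=\mathbb E\,\psi(\|Px\|^2)$.

By Gaussianity, $(I-P)x$ is the sum of $\Gamma Px$, for some matrix $\Gamma$, and a centered vector independent of $Px$. The population version of (10) is therefore
$$\Gamma\,\mathbb E\big[\omega(\|Px\|^2)\,Pxx^TP\big]=0 .$$
The expectation is positive definite on the range of $P$, so $\Gamma P=0$. This means $(I-P)\Sigma P=0$. The variances are distinct, so $P$ is a coordinate projector.

Suppose it contains coordinate $j$ and omits a coordinate $j'$ of larger variance. Rotating the first towards the second by an angle $\phi$ raises that component's variance by $(\sigma_{j'}^2-\sigma_j^2)\sin^2\phi$ and keeps the components independent. As $\psi'<0$, the Hessian of $\Psi_\infty$ has a negative direction there.

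By compactness, for large $m$ every solution of (10) is within $\epsilon/2$ of a coordinate projector of the same rank. Every rank-$k$ solution either is within $\epsilon/2$ of $P_{\rm top}$ or has a direction of negative curvature for $\Psi$.

*3) Almost surely every rank-$k$ solution of (10) is separating.* In a local orthonormal frame adapted to $P$, write $x_i=(p_i,q_i)$ with $p_i\in\mathbb R^k$. The $p_i$ span $\mathbb R^k$. Equation (10) becomes
$$\sum_i\omega(\|p_i\|^2)\,q_ip_i^T=0 .$$
These are $k(N-k)$ independent linear conditions on the $q_i$, and $P$ has $k(N-k)$ parameters. Hence the pairs of data and solutions form a smooth manifold of dimension $mN$, a vector bundle over $(P,p_1,\dots,p_m)$. The pairs for which some $p_i,p_j$ are dependent form a null subset of it. The projection of that subset to the data space $\mathbb R^{mN}$ is also null.

*4) Statements 1 and 2.* In statement 1, Theorem 3 shows that $W$ is a one-layer rest point, so steps 1 and 2 apply.

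Since $\psi$ is strictly decreasing, every minimizer of $\Psi$ over projectors of rank at most $k$ has rank $k$. It solves (10) and is separating by step 3. Theorem 4 now gives the existence claim.

By Theorem 5, the minimum of the full objective is attained and equals $\min\Psi$. At any global minimizer, $P$ minimizes $\Psi$ and (9) holds. Step 2 places $P$ near $P_{\rm top}$. Since $Px_i\ne0$, equation (9) gives zero training error.

*5) Statement 3.* On matrices with orthonormal rows, $\dot W=\Omega_1$ is an analytic gradient flow on a compact manifold. By Łojasiewicz's theorem [24], each trajectory converges to a critical point. The initial points attracted to critical points with a negative Hessian direction form a null set, by the stable manifold argument of [25] applied to the time-one map. Almost every trajectory therefore has its limit projector within $\epsilon/2$ of $P_{\rm top}$.

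A non-separating $W$ annihilates a direction in one of the planes spanned by $x_i$ and $x_j$. For a fixed direction this condition has codimension $k$. Varying the direction and flowing backwards in time adds two parameters. As $k\ge3$, almost every trajectory is separating at all finite times.

Fix such a trajectory and a large $T$. Let $\mathcal K$ be a compact separating neighbourhood, in $\mathbb R^{k\times N}$, of its restriction to $[0,T]$. Apply Theorem 2 with tolerance $\epsilon'\le\epsilon$. The map $\Omega_1$ is smooth, so (4) and the discrete Grönwall inequality keep the iterates within $c(\epsilon'+\eta)$ of the trajectory, up to and including step $\tau$. For small $\epsilon'$ and $\eta$ they never leave $\mathcal K$, and the final projector is within $\epsilon$ of $P_{\rm top}$. ∎
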